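# A Self-Dual Concept Lattice with Continuous Linear Function Space That Is Not an FS-Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bonds of Formal Concept Analysis correspond to linear maps, that is, to join-preserving maps between concept lattices. Huth, Jung and Keimel showed that a continuous lattice whose linear self-maps form a continuous lattice is a linear FS-lattice, provided that it satisfies a topological condition called leanness. In this paper, it is shown that this proviso cannot be removed. A countable symmetric formal context is constructed whose concept lattice $L$ is self-dual, continuous and countably based. The lattice of linear self-maps of $L$ is continuous, and yet zero is the only finitely separated linear self-map of $L$. As a consequence, the FS-lattices are not maximal among the classes of lattices whose pairwise linear function spaces are continuous. No claim is made about iterated function spaces.

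## 1. Introduction

Formal Concept Analysis (FCA) treats objects and attributes on an equal footing. The object concepts and the attribute concepts of a formal context form two complete lattices, each dual to the other. The bonds between contexts, which describe join-preserving maps between concept lattices, respect this symmetry [6].

Domain theory adds approximation to order. One of its central tasks is to determine when approximation is inherited by function spaces. Following Smyth's work on the algebraic case [13], Jung proved that a pointed continuous domain with a continuous space of Scott-continuous self-maps is an L-domain or an FS-domain [12].

Zhang and Shen [16] and Hitzler, Krötzsch and Zhang [9] connected the two subjects for algebraic lattices. Wang, Guo and Li [14] represented all continuous domains by concepts made of attributes, and raised the question of how these relate to their counterparts made of objects. A two-sorted presentation based on Lawson duality was given by Abbadini and Jung [2]. We keep instead the order duality of classical FCA, and consider contexts whose object concepts, attribute concepts and bonds all form continuous lattices, the bonds being ordered by reverse inclusion.

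In lattice terms this situation was studied by Huth, Jung and Keimel [10, 11]. They introduced the linear FS-lattices, a class of continuous lattices closed under duals and linear function spaces. They proved the converse under a side condition relating the topologies of a lattice and its dual: a *lean* continuous lattice with continuous linear function space is an FS-lattice. (The conference version works with *linked* bicontinuous lattices.) They removed the side condition for algebraic lattices and left the continuous case open. For a single lattice, the question is the following.

> *If the linear self-maps of a continuous lattice form a continuous lattice, must it be an FS-lattice?*

A different question from [11], on linear retracts of algebraic FS-lattices, was recently answered by Xi, Shen and Zhao [15], after FS-domains had been separated from RB-domains in [1, 4]. Those counterexamples lie inside the FS classes.

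The aim of this paper is to answer the displayed question in the negative (Theorem 5.3). The counterexample is the concept lattice of a countable symmetric context, and it has no nonzero finitely separated linear self-map at all. We do not decide whether the FS-lattices form the largest $*$-autonomous full subcategory of continuous lattices. Our result shows that this cannot be proved from the continuity of the first function space alone.

The construction starts from the adjacency matrix of a locally finite graph, and adds small perturbations which force a linear map to behave alike on distant edges. The passage from a real matrix to a lattice is familiar from fuzzy concept analysis [3] and max-plus algebra [5]. The general plan of coding a space so that it has few endomorphisms is in the spirit of Gowers and Maurey [8], although none of their techniques is needed.

Section 2 recalls the necessary notions. Section 3 gives a criterion for the continuity of a linear function space. Section 4 constructs the context, and Section 5 verifies the criterion for it. Section 6 discusses what remains open.

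## 2. Preliminaries

### 2.1. Domain theory

Our reference is [7]. In a complete lattice $A$ we write $x\ll y$ if every directed set with join above $y$ has a member above $x$. The lattice is *continuous* if each $y$ is the join of the elements $x\ll y$. Products and Scott-continuous retracts of continuous lattices are continuous.

The lattice $A$ is *bicontinuous* if $A$ and its dual $A^{op}$ are continuous. It is then *linked* if their Lawson topologies coincide. It is *lean* if every Scott-closed subset of $A^{op}$ is compact in the Scott topology of $A$.

A map between complete lattices is *linear* if it preserves all joins. The linear maps from $A$ to $B$ form a complete lattice $A\multimap B$, in which joins are computed pointwise. Passing to adjoints gives $A\multimap B\cong B^{op}\multimap A^{op}$.

**Definition 2.1** ([11]). A linear map $f:A\to A$ is *finitely separated* if there is a finite set $M\subseteq A$ such that every $x\in A$ satisfies $f(x)\le m\le x$ for some $m\in M$. The lattice $A$ is an *FS-lattice* if $\mathrm{id}_A$ is a directed join of finitely separated linear maps.

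The following result is needed only for Corollary 5.4.

**Proposition 2.2** ([11]). *FS-lattices are continuous. Their class is closed under duals, products and $\multimap$.*

### 2.2. Formal concept analysis

A *formal context* $(P_o,P_a,\vDash)$ consists of a set of objects, a set of attributes and a relation between them. For $A\subseteq P_o$, let $\alpha(A)$ be the set of attributes common to all members of $A$. For $B\subseteq P_a$, define $\omega(B)$ dually. The sets $\alpha(A)$ are the *attribute concepts* and the sets $\omega(B)$ are the *object concepts*. Under inclusion they form anti-isomorphic complete lattices $\mathfrak B(P_a)$ and $\mathfrak B(P_o)$.

A *bond* from the context to itself is a relation between objects and attributes whose rows are attribute concepts and whose columns are object concepts. Under reverse inclusion, the bonds form a lattice isomorphic to $\mathfrak B(P_o)\multimap\mathfrak B(P_o)$; see [6]. We work with the linear maps throughout.

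## 3. Concept lattices of symmetric matrices

In this section $X$ is a countable set, whose members are called *points*, and $D:X\times X\to[0,1]$ is a symmetric function.

### 3.1. The associated context

For $U\in X$ and $s\in[0,1]$, define the *generator* $e_{U,s}:X\to[0,1]$ by
$$e_{U,s}(V)=\max\{0,\ s-D(U,V)\}.$$

**Definition 3.1.** $L(D)$ is the complete lattice of all pointwise suprema of sets of generators, including the zero function. The context $\mathbb P(D)$ has $P_o=P_a=X\times(\mathbb Q\cap[0,1])$ and
$$(U,s)\vDash(V,t)\iff s+t\le 1+D(U,V).$$

**Proposition 3.2.** *$L(D)$ is self-dual, and is isomorphic to both concept lattices of $\mathbb P(D)$.*

*Proof.* For a set $A$ of objects put $\varphi_A=\bigvee_{(U,s)\in A}e_{U,s}$. Every element of $L(D)$ has this form, and
$$\alpha(A)=\{(V,t)\in P_a\mid t\le 1-\varphi_A(V)\}.$$
Hence $L(D)^{op}\cong\mathfrak B(P_a)$ and $L(D)\cong\mathfrak B(P_o)$. Since $\vDash$ is symmetric, $\mathfrak B(P_a)=\mathfrak B(P_o)$. ∎

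### 3.2. Covers and ladders

In this subsection we reduce the continuity of $L(D)\multimap L(D)$ to a combinatorial condition.

A *state* is a quadruple $(U,s,V,t)$ with points $U,V$ and *levels* $s,t\in[0,1]$. It is *active* for a linear self-map $f$ of $L(D)$ if
$$f(e_{U,s})(V)+t>1.$$
An active state has positive levels. It remains active when its levels, or the map $f$, are increased.

**Definition 3.3.** Let $U,U_1,\dots,U_n$ be points and let $c_1,\dots,c_n$ be real numbers, called *costs*. We write
$$U\preceq\{\langle U_1,c_1\rangle,\dots,\langle U_n,c_n\rangle\},$$
and speak of a *cover*, if for every point $V$ there is an $i$ with $D(U_i,V)\le D(U,V)+c_i$. Zero costs are omitted from the notation.

**Lemma 3.4.** *Let $(U,s,V,t)$ be active for $f$.*

1. *If $U\preceq\{\langle U_i,c_i\rangle\}_i$ and all $s+c_i\le1$, then some $(U_i,s+c_i,V,t)$ is an active state.*
2. *If $V\preceq\{\langle V_i,c_i\rangle\}_i$ and all $t+c_i\le1$, then some $(U,s,V_i,t+c_i)$ is an active state.*

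*Proof.* (1) The cover gives $e_{U,s}\le\bigvee\{e_{U_i,s+c_i}\mid s+c_i>0\}$. Apply $f$ and evaluate at $V$.

(2) Some generator $e_{Y,r}\le f(e_{U,s})$ satisfies $r-D(Y,V)>1-t$. As $D$ is symmetric, there is an $i$ with $D(Y,V_i)\le D(Y,V)+c_i$. Then $f(e_{U,s})(V_i)>1-(t+c_i)$. ∎

**Definition 3.5.** A *ladder* consists of a number $\varepsilon>0$, linear self-maps $f_n$ of $L(D)$, and states $(U_n,s_n,V_n,t_n)$ with $s_n,t_n\le1-\varepsilon$, for $n\ge1$, such that:

**(L1)** $(U_n,s_n,V_n,t_n)$ is active for $f_n$;

**(L2)** $(U_m,s_m+\varepsilon,V_m,t_m+\varepsilon)$ is not active for $f_n$ when $m>n$.

For $0<\varepsilon<1$ put $S_\varepsilon\varphi=\max\{0,\varphi-\varepsilon\}$. This operation preserves pointwise suprema and sends generators to generators. So it is a linear self-map of $L(D)$, and the maps $S_\varepsilon$ form a chain with join $\mathrm{id}$.

**Proposition 3.6.** *If there is no ladder, then $S_\varepsilon gS_\varepsilon\ll g$ for every linear self-map $g$ of $L(D)$ and every $0<\varepsilon<1$. In particular, $L(D)\multimap L(D)$ is continuous.*

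*Proof.* Suppose that $\mathcal D$ is directed, $g\le\bigvee\mathcal D$, and no member of $\mathcal D$ lies above $S_\varepsilon gS_\varepsilon$. Take $f_0\in\mathcal D$.

Given $f_{n-1}\in\mathcal D$, there are a generator $e_{U_n,r}$ and a point $V_n$ such that
$$a:=f_{n-1}(e_{U_n,r})(V_n)<(S_\varepsilon gS_\varepsilon)(e_{U_n,r})(V_n).$$
The right side is positive, so $r>\varepsilon$ and $g(e_{U_n,r-\varepsilon})(V_n)>a+\varepsilon$. Put $s_n=r-\varepsilon$ and $t_n=1-a-\varepsilon$. Then $(U_n,s_n,V_n,t_n)$ is active for $g$, and hence for some $f_n\in\mathcal D$ with $f_n\ge f_{n-1}$. On the other hand, $(U_n,s_n+\varepsilon,V_n,t_n+\varepsilon)$ is not active for $f_{n-1}$.

Since the sequence $(f_n)$ increases, this produces a ladder, a contradiction. The last assertion follows from $g=\bigvee_\varepsilon S_\varepsilon gS_\varepsilon$. ∎

## 4. Construction of the context

The purpose of this section is to define a matrix $D$ and to establish the covers used in Section 5.

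### 4.1. The graph

The vertices are the integers. Put $\Delta=\{1,4,4^2,\dots,4^{24}\}$ and $R=4^{24}$. Join $u$ and $v$ by a *short edge* if $|u-v|\in\Delta$.

Next enumerate $\mathbb Z$, and for each $v$ in turn choose:

- an interval $\Gamma_v$ of $2R+1$ consecutive integers, the *gate* of $v$;
- an integer $h_v$, the *hub* of $v$;
- an integer $c_p$ for each $p\in\Gamma_v$, the *connector* of $p$.

Each gate, hub and connector is placed more than $4R$ to the right of $0$, of $v$, and of everything chosen before it. Add the *long edges*
$$\{v,h_v\},\qquad\{h_v,c_p\},\qquad\{c_p,p\}\qquad(v\in\mathbb Z,\ p\in\Gamma_v).$$
Hubs and connectors are called *special*. The graph is connected and locally finite, and it has the following properties.

**(G1)** Two distinct vertices have at most two common short neighbours.

**(G2)** Distinct special vertices differ by more than $4R$.

**(G3)** A vertex has at most one long neighbour that is not special. For $c_p$ this neighbour is $p$.

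Only (G1) needs an argument. Suppose $a+b=a'+b'\ne0$ with $a,b,a',b'\in\pm\Delta$. In $a+b-a'-b'=0$ a term of largest absolute value must cancel against another term, and then the remaining two cancel as well. Thus $\{a,b\}=\{a',b'\}$, which gives (G1).

Write $u\sim v$ for adjacency, $N(u)$ for the set of neighbours of $u$, and $\|u\|$ for the graph distance from $0$ to $u$. Put $N^*(c_p)=N(c_p)\setminus\{p\}$, and $N^*(u)=N(u)$ if $u$ is not a connector. Then $N^*(u)$ contains all short neighbours of $u$, and every edge can be written as $\{u,p\}$ with $u\in N^*(p)$.

**Definition 4.1.** An *address* is a pair $d=(v,w)$ of vertices, its *ends*, with $\|w\|\le\|v\|$. Its gate is $\Gamma_v$. We put $\|d\|=\|v\|$ and
$$T(d)=\{v,h_v\}\cup\{c_p\mid p\in\Gamma_v\},$$
$$Z(d)=N(v)\cup N(w)\cup N(h_v)\cup\bigcup_{p\in\Gamma_v}N^*(c_p).$$

Both sets are finite. Each member of $T(d)$ is within graph distance $2$ of $v$, and each member of $Z(d)$ is within graph distance $3$ of an end of $d$. Hence
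$$T(d)\cap Z(d')\ne\emptyset\ \Longrightarrow\ \|d\|\le\|d'\|+5.\tag{4.1}$$

**Lemma 4.2.** *Let $p$ be a vertex, and let $P$ be $p+\Delta$ or $p-\Delta$.*

1. *If $z\ne p$, then $|N(z)\cap P|\le4$.*
2. *For each address $d$, either $N^*(p)\subseteq Z(d)$ or $|Z(d)\cap P|\le10$.*

*Proof.* (1) By (G1)–(G3), the set $P$ contains at most two short neighbours of $z$, at most one special vertex, and at most one other long neighbour of $z$.

(2) Let $d=(v,w)$. If $p\in T(d)\cup\{w\}$, then $N^*(p)\subseteq Z(d)$. Otherwise each member of $Z(d)\cap P$ is of one of four kinds.

- A short neighbour of $v$ or $w$. There are at most four.
- A short neighbour of $h_v$ or of a connector $c_q$ with $q\in\Gamma_v$. At most one special vertex differs from $p$ by at most $2R$, so there are at most two.
- A special vertex. There is at most one.
- A non-special long neighbour of $v$, $w$ or $h_v$. There are at most three. ∎

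### 4.2. Tags and the matrix

A *tag* is a pair $\theta=(d,x)$ consisting of an address $d$ and a positive integer $x$, its *origin*. Put $T(\theta)=T(d)$ and $Z(\theta)=Z(d)$. Let $W(\theta)$ be the union of $T(d)$ and the smallest interval of integers containing $[x-R,x+R]$ and the gate of $d$. The *rank* of $\theta$ is
$$\rho(\theta)=\max\{x,\ \|d\|-6x\}.$$

There are only finitely many tags of rank below any given bound. Enumerate all tags in order of nondecreasing rank. If $\theta$ is the $n$-th tag, put
$$\sigma(\theta)=10^{-n^2},\qquad\beta(\theta)=2\cdot10^{-(n+1)^2}.$$
We call $\sigma(\theta)$ the *depth* of $\theta$. Three facts are immediate.

**(T1)** If $\sigma(\xi)\ge\sigma(\theta)$, then $\rho(\xi)\le\rho(\theta)$.

**(T2)** If $\sigma(\xi)<\sigma(\theta)$, then $\sigma(\xi)\le\beta(\theta)/2$.

**(T3)** $\beta(\theta)/\sigma(\theta)\to0$ as $\rho(\theta)\to\infty$.

Below, $[\,\cdot\,]$ denotes the truth value, $0$ or $1$, of a statement. For tags with $\sigma(\theta)\le\sigma(\xi)$, put
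$$\iota(\theta,\xi)=\iota(\xi,\theta)=\sigma(\theta)\,[T(\theta)\cap Z(\xi)\ne\emptyset].$$

**Definition 4.3.** The set $X$ of points consists of all pairs $(u,A)$, where $u$ is a vertex, called the *base*, and $A$ is a set of tags of one of the following kinds:

- $A=\emptyset$;
- $A=\{\theta\}$ with $u\in W(\theta)$;
- $A$ consists of two distinct tags, both with origin $u$.

For points $U=(u,A)$ and $V=(z,B)$, put $D(U,V)=1$ if $u\sim z$. Otherwise put
$$D(U,V)=\sum_{\theta\in A}\sigma(\theta)[z\in Z(\theta)]+\sum_{\xi\in B}\sigma(\xi)[u\in Z(\xi)]+\sum_{\theta\in A,\ \xi\in B}\iota(\theta,\xi).$$

The last expression has at most eight terms, each at most $1/10$. So $D$ is a symmetric function into $[0,1]$. In all three kinds of points, $u\in W(\theta)$ for each $\theta\in A$. We identify $(u,\emptyset)$ with the vertex $u$ and write $(u,\theta)$ for $(u,\{\theta\})$.

For $V=(z,B)$ put $\pi_\theta(V)=\sigma(\theta)[z\in Z(\theta)]+\sum_{\xi\in B}\iota(\theta,\xi)$. Then $0\le\pi_\theta(V)\le3\sigma(\theta)$, and for $u\not\sim z$ we have
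$$D((u,A),V)=D(u,V)+\sum_{\theta\in A}\pi_\theta(V),\qquad D(u,V)=\sum_{\xi\in B}\sigma(\xi)[u\in Z(\xi)].\tag{4.2}$$

Let $\kappa(u)=2\sup\{\sigma(\xi)\mid u\in Z(\xi)\}$. Since the sets $Z(\xi)$ are finite and the depths tend to zero,
$$D(u,V)\le\kappa(u)\ \text{ if }u\not\sim z,\qquad\text{and}\qquad\kappa(u)\to0\ \text{ as }\|u\|\to\infty.\tag{4.3}$$

We say that $V=(z,B)$ *blocks* $\theta$ if $z\in Z(\theta)$, or if some $\xi\in B$ satisfies $\sigma(\xi)\ge\sigma(\theta)$ and $T(\theta)\cap Z(\xi)\ne\emptyset$. From the definitions and (T2) we obtain:

**(B1)** If $V$ blocks $\theta$, then $\pi_\theta(V)\ge\sigma(\theta)$.

**(B2)** If $V$ does not block $\theta$, then $\pi_\theta(V)\le\beta(\theta)$, and $D(u,V)\le\beta(\theta)$ for every $u\in T(\theta)$ with $u\not\sim z$.

### 4.3. Covers

The first lemma allows us to remove tags and to move the base of a point.

**Lemma 4.4.**

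1. *If $(u,A)$ is a point and $A'\subseteq A$, then $(u,A)\preceq\{(u,A')\}$. If all tags in $A\setminus A'$ have depth at most $\delta$, then $(u,A')\preceq\{\langle(u,A),6\delta\rangle\}$.*
2. *Let $u\in N^*(p)$, and let $P$ be $p+\Delta$ or $p-\Delta$. Let $A=\emptyset$, or let $A=\{\theta\}$ with $P\cup\{u\}\subseteq W(\theta)$. Then $(u,A)\preceq\{(u',A)\mid u'\in P\}$.*
3. *If $u\in W(\theta)$, $u'\in T(\theta)$ and $N(u')\subseteq Z(\theta)\cup N(u)$, then*
$$(u,\theta)\preceq\{\langle(u',\theta),\beta(\theta)\rangle,\ \langle u,-\sigma(\theta)\rangle\}.$$
4. *If $u\in W(\theta)$ and $\theta$ has address $(v,w)$, then*
$$(u,\theta)\preceq\{\langle w,\kappa(w)\rangle,\ \langle u,-\sigma(\theta)\rangle\}.$$

*Proof.* Fix $V=(z,B)$. If $u\sim z$, then the covered point has value $1$ at $V$, and any member of the cover with nonnegative cost will do. So assume $u\not\sim z$.

(1) This follows from (4.2).

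(2) We have $z\ne p$. Since $|P|=25>4+10+10$, Lemma 4.2 gives a vertex $u'\in P\setminus N(z)$ that lies outside each $Z(\xi)$, $\xi\in B$, not containing $N^*(p)$. Thus $u'\in Z(\xi)$ implies $u\in Z(\xi)$ for $\xi\in B$. By (4.2), $D((u',A),V)\le D((u,A),V)$.

(3) and (4). If $V$ blocks $\theta$, then $D(u,V)\le D((u,\theta),V)-\sigma(\theta)$ by (B1). Suppose that it does not, so that $z\notin Z(\theta)$. In (3) it follows that $u'\not\sim z$, and (B2) gives
$$D((u',\theta),V)\le\beta(\theta)+\pi_\theta(V)\le\beta(\theta)+D((u,\theta),V).$$
In (4) we have $w\not\sim z$, because $N(w)\subseteq Z(\theta)$. Hence $D(w,V)\le\kappa(w)$. ∎

The second lemma allows us to put a common tag on both ends of an edge. It rests on the two branches of the rank: moving the origin to the right makes tags with a nearby address shallower, but makes tags with a distant address deeper.

**Lemma 4.5.** *Let $\mathcal E$ be a set of addresses $(v,w)$ on which $\|w\|$ is unbounded, and let $\eta>0$. There are addresses $d_1,\dots,d_6,d_1',\dots,d_6'\in\mathcal E$ and an interval $I=[m,m+2R]$ of positive integers with the following properties. For every $x\in I$, the tags $\theta_i=(d_i,x)$ and $\theta_i'=(d_i',x)$ satisfy:*

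1. *$\beta(\theta)\le\eta\sigma(\theta)$ for each of these twelve tags $\theta$, and $\kappa\le\eta$ at the ends of their addresses;*
2. *$x\preceq\{(x,\{\theta_i,\theta_i'\})\mid1\le i\le6\}$;*
3. *for every short neighbour $y$ of $x$ and every $i$,*
$$y\preceq\{\langle(y,\theta_i),\beta(\theta_i)\rangle,\ \langle(y,\theta_i'),\beta(\theta_i')\rangle\}.$$

*Proof.* All twelve addresses will be chosen so that $\kappa\le\eta$ at their ends, and so that ends of different addresses are at graph distance more than $10$. This is possible by (4.3) and the hypothesis on $\mathcal E$.

First choose $d_1,\dots,d_6$. Then choose $m\ge1$ so large that $m\ge\|d_i\|$ and $Z(d_i)\subseteq(-\infty,m-R)$ for all $i$, and that $\beta(\theta)\le\eta\sigma(\theta)$ whenever $\rho(\theta)\ge m$. Let $\Theta$ be the finite set of tags of rank at most $m+2R$, and put
$$F=\bigcup_{\xi\in\Theta}\bigl(W(\xi)\cup Z(\xi)\bigr).$$

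The set $F$ is finite, and the gates are disjoint sets of positive integers. So there is $n\ge7(m+2R)$ such that every address $d$ with $\|d\|\ge n-5$ has $T(d)\cap F=\emptyset$ and has its gate inside $[m,\infty)$. Finally choose $d_1',\dots,d_6'$ with $\|d_i'\|\ge n$ and $Z(d_i')\cap F=\emptyset$.

For $x\in I$ these choices give
$$\rho(\theta_i)=x,\qquad\rho(\theta_i')=\|d_i'\|-6x\ge x.\tag{4.4}$$
Thus (1) holds. Moreover $\theta_i\in\Theta$, so $Z(d_i)\subseteq F$.

(2) Let $V=(z,B)$. As before, we may assume $x\not\sim z$. Consider $z$ together with the ends of the addresses of the tags in $B$. These are at most five vertices. If $\pi_\theta(V)>0$, then one of them is within graph distance $5$ of an end of the address of $\theta$. Hence $\pi_\theta(V)>0$ for at most five of the twelve tags. So $\pi_{\theta_i}(V)=\pi_{\theta_i'}(V)=0$ for some $i$, and (4.2) applies.

(3) By (4.2) and (B2), it suffices to show that a point $V=(z,B)$ blocking both $\theta_i$ and $\theta_i'$ has $z\sim y$. We show that $z=x$.

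Since $V$ blocks $\theta_i$, (T1) and (4.4) give
$$z\in Z(d_i),\quad\text{or}\quad B\text{ contains a tag }\xi\text{ with }\rho(\xi)\le x.\tag{4.5}$$
In the second case $\xi\in\Theta$ and $z\in W(\xi)$. In both cases $z\in F$, and so $z\notin Z(d_i')$.

Since $V$ blocks $\theta_i'$, the set $B$ therefore contains a tag $\xi'=(d,x')$ with $\rho(\xi')\le\rho(\theta_i')$ and $T(d_i')\cap Z(d)\ne\emptyset$. As $T(d_i')$ misses $F$, we have $\xi'\notin\Theta$. By (4.1), $\|d\|\ge\|d_i'\|-5\ge n-5$. Hence
$$\|d_i'\|-5-6x'\ \le\ \rho(\xi')\ \le\ \|d_i'\|-6x,$$
and, $x$ and $x'$ being integers, $x'\ge x$.

By the choice of $n$, the set $W(\xi')$ is contained in $T(d)\cup[m-R,\infty)$, which misses $Z(d_i)$. Since $z\in W(\xi')$, the first case of (4.5) is impossible.

So $B$ contains the two distinct tags $\xi\in\Theta$ and $\xi'\notin\Theta$. By Definition 4.3 both have origin $z$. Therefore
$$z\le\rho(\xi)\le x\le x'=z.\qquad∎$$

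## 5. The linear function space

From now on $L=L(D)$, where $D$ is the matrix of Definition 4.3.

### 5.1. Transfer of active states

In this subsection we show that an active state on a single edge forces an active state on every sequence of pairs that tends to infinity in both coordinates.

**Proposition 5.1.** *Let $(u_n,v_n)$ be pairs of vertices with $\|u_n\|,\|v_n\|\to\infty$. Let $\varepsilon>0$ and $s,t\le1-\varepsilon$. Suppose that $(a,s,b,t)$ is active for a linear self-map $f$ of $L$, where $a$ and $b$ are adjacent vertices. Then $(u_n,s+\varepsilon,v_n,t+\varepsilon)$ is active for $f$ for some $n$.*

*Proof.* Order each pair $(u_n,v_n)$ so that it becomes an address. Apply Lemma 4.5 to the set of these addresses, with $\eta=\varepsilon/24$. We pass from one active state to another by Lemma 3.4. At the end we check that no level exceeds $1$, as that lemma requires.

We first describe how to *travel*. Suppose that the two bases of an active state form a short edge, and let $J=[j,j+2R]$. While the smaller base is less than $j$, use Lemma 4.4(2) to replace it by a member of $p+\Delta$, where $p$ is the larger base. The minimum of the bases increases at each step, and the new base is less than $j+2R$. So the process ends with a short edge inside $J$. If instead the larger base exceeds $j+2R$, use $p-\Delta$ in the same way.

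Travel does not change the levels. All vertices involved lie in the smallest interval containing $J$ and the initial edge. Hence travel is also possible when both points carry a single tag $\theta$, provided that this interval lies in $W(\theta)$.

A *round* starts from an active state whose points are adjacent vertices without tags, and consists of four steps.

*Step 1.* Write the edge as $\{u,p\}$ with $u\in N^*(p)$. One application of Lemma 4.4(2) turns it into a short edge. Travel to $I$, and call the two vertices $x$ and $y$.

*Step 2.* Apply Lemma 4.5(2) to $x$, and then Lemma 4.5(3), with the same index $i$, to $y$. Now $y$ carries a tag $\theta\in\{\theta_i,\theta_i'\}$. Remove the other tag from $x$ by Lemma 4.4(1). The points are $(x,\theta)$ and $(y,\theta)$, and one level has risen by $\beta(\theta)$.

*Step 3.* Let $(v,w)$ be the address of $\theta$. Travel to $\Gamma_v$, which is permitted by the definition of $W(\theta)$.

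*Step 4.* The address $(v,w)$ arose from a pair $(u_n,v_n)$. Let $q$ be the current base in the coordinate where that pair has $v$, and let $p$ be the other base. Attempt the four moves
$$q\to c_p,\qquad p\to h_v,\qquad c_p\to v,\qquad h_v\to w,$$
the first three by Lemma 4.4(3) and the last by Lemma 4.4(4). The hypotheses hold because $N(c_p)\subseteq Z(\theta)\cup\{p\}$ with $p\in N(q)$, and $N(h_v)\cup N(v)\subseteq Z(\theta)$.

If all four moves are made, call the round *successful*. After removing the remaining tag, we have an active state with points $u_n$ and $v_n$, in this order.

Otherwise, at one of the moves the bases stay where they are and a level falls by $\sigma(\theta)$. The bases then form one of the edges
$$\{q,p\},\quad\{c_p,p\},\quad\{c_p,h_v\},\quad\{v,h_v\}.$$
Remove the remaining tag and start a new round.

It remains to bound the levels. In an unsuccessful round with tag $\theta$, the increases total at most $4\beta(\theta)\le4\eta\sigma(\theta)$, and there is one decrease by $\sigma(\theta)$. Let $\Sigma$ be the sum of the depths $\sigma(\theta)$ over the rounds completed so far. Active states have positive levels, so
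$$0<2-(1-4\eta)\Sigma,$$
and hence $\Sigma<4$. During the next round, no level exceeds its original value by more than
$$4\eta\Sigma+5\eta<\varepsilon,$$
even after adding any cost of the cover in use. By induction, every application of Lemma 3.4 is legitimate.

Only finitely many tags can occur in Step 2, so their depths have a positive lower bound. Since $\Sigma<4$, some round is successful. Its final levels are at most $s+\varepsilon$ and $t+\varepsilon$, which proves the assertion. ∎

### 5.2. The main theorem

**Proposition 5.2.** *The matrix $D$ admits no ladder.*

*Proof.* Suppose that a ladder is given, and put $\delta=\varepsilon/9$. Delete from all $U_n$ and $V_n$ the tags of depth less than $\delta$. By Lemmas 3.4 and 4.4(1), condition (L1) persists, and (L2) holds with $3\delta$ in place of $\varepsilon$.

Pass to a subsequence on which $s_n\in[s-\delta,s]$ and $t_n\in[t-\delta,t]$, for fixed $s,t\le1-\varepsilon$. Then $(U_n,s,V_n,t)$ is active for $f_n$, whereas
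$$(U_m,s+2\delta,V_m,t+2\delta)\text{ is not active for }f_n\quad(m>n).\tag{5.1}$$

Only finitely many points carry a nonempty set of tags that all have depth at least $\delta$. So we may assume that each of the sequences $(U_n)$ and $(V_n)$ either is constant or consists of vertices with norms tending to infinity. If both are of the second kind, we may also assume that $U_n\sim V_n$ for all $n$ or for no $n$. From now on, activity refers to $f_1$.

If vertices $z,z'$ are at graph distance more than $2$ and $\kappa(z),\kappa(z')\le\delta$, then no base is adjacent to both. So (4.3) gives
$$U\preceq\{\langle z,\delta\rangle,\langle z',\delta\rangle\}\quad\text{for every point }U.\tag{5.2}$$

*Case (i): at least one sequence is constant.* If both are, (5.1) fails at once. If only one is, apply (5.2) in the other coordinate of $(U_1,s,V_1,t)$, with two late terms of the other sequence. Again (5.1) fails.

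*Case (ii): both tend to infinity, and $U_n\sim V_n$ for all $n$.* Proposition 5.1, applied to the pairs with index greater than $1$, contradicts (5.1).

*Case (iii): both tend to infinity, and $U_n\not\sim V_n$ for all $n$.* By (5.2) there are arbitrarily large $m$ for which $(U_1,s,V_m,t+\delta)$ is active. Take such an $m>1$ with $\kappa\le\delta$ on the set
$$Q=\{U_m\}\cup(V_m+\Delta).$$
By Lemma 4.2(1), only $V_m$ is adjacent to all of $V_m+\Delta$, and $V_m\not\sim U_m$. So no vertex is adjacent to all of $Q$, and (4.3) gives $U_1\preceq\{\langle z,\delta\rangle\mid z\in Q\}$.

Thus $(z,s+\delta,V_m,t+\delta)$ is active for some $z\in Q$. By (5.1) we have $z\ne U_m$, so $z\sim V_m$. Proposition 5.1, with $\delta$ in place of $\varepsilon$, now contradicts (5.1). ∎

**Theorem 5.3.** *The concept lattice $L$ of the countable symmetric context $\mathbb P(D)$ has the following properties.*

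1. *$L\multimap L$ is a continuous lattice.*
2. *$L$ is self-dual, continuous and countably based.*
3. *The zero map is the only finitely separated linear self-map of $L$. In particular, $L$ is not an FS-lattice.*
4. *$L$ is neither lean nor linked.*

*Proof.* (1) Combine Propositions 3.6 and 5.2.

(2) Self-duality is Proposition 3.2. For $\varphi\in L$, let $g_\varphi$ be the linear map sending every nonzero element to $\varphi$. The linear maps $\varphi\mapsto g_\varphi$ and $g\mapsto g(\top)$ exhibit $L$ as a retract of $L\multimap L$, so $L$ is continuous. The finite joins of generators with rational levels form a countable basis.

(3) Put $e_n=e_{n,1}$ for the vertices $n\ge1$. These elements are nonzero, since $D(n,n)=0$. For each point $V$ we have $D(n,V)=0$ for all but finitely many $n$. Hence any infinitely many of the $e_n$ have as their join the constant function $1$, which is $\top$.

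If $e_{U,s}\le e_n$, evaluation at the neighbour $n+1$ of $n$ gives $s\le D(U,n+1)$, and the right side is zero for large $n$. Consequently,
$$\bigvee_{n\in E}e_n=\top\quad\text{and}\quad\bigwedge_{n\in E}e_n=0\qquad\text{for every infinite set }E.\tag{5.3}$$

Let $f$ be linear and finitely separated. Then a single $\mu\in L$ satisfies $f(e_n)\le\mu\le e_n$ for infinitely many $n$. By (5.3), $f(\top)\le\mu=0$.

(4) Put $K_N=\bigcup_{n\ge N}{\downarrow}e_n$. By (5.3), a nonzero element lies below only finitely many $e_n$. So every directed subset of $K_N$ lies below a single $e_n$ with $n\ge N$, and $K_N$ is Scott-closed. Dually, $C=\bigcup_n{\uparrow}e_n$ is Scott-closed in $L^{op}$.

The Scott-open sets $L\setminus K_N$ increase and cover $C$, but $e_N\notin L\setminus K_N$. So $C$ is not compact, and $L$ is not lean.

Finally, by (5.3) the sequence $(e_n)$ converges to $0$ in the Lawson topology of $L$, and to $\top$ in that of $L^{op}$. Both topologies are Hausdorff, so they differ. ∎

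The new lattice is compatible with all FS-lattices in the following sense.

**Corollary 5.4.** *There is a class $\mathcal C$ of bicontinuous lattices that properly contains the FS-lattices, is closed under duals, products and linear retracts, and has $A\multimap A'$ continuous for all $A,A'\in\mathcal C$.*

*Proof.* Let $\mathcal C$ consist of the linear retracts of the lattices $L^J\times B$, where $J$ is a set and $B$ is an FS-lattice. Bicontinuity and the closure properties follow from Proposition 2.2 and Theorem 5.3(2). The containment is proper by Theorem 5.3(3).

The operation $\multimap$ preserves linear retracts and carries products in either argument to products. Also $L\multimap B\cong B^{op}\multimap L$. So it only remains to show that $B\multimap L$ is continuous for every FS-lattice $B$. For this we use Jung's finite separation argument [12].

First, $S_\varepsilon\varphi\ll\varphi$ in $L$. Indeed, if $\varphi$ is below a directed join $\bigvee_i\psi_i$, then Proposition 3.6 gives $S_\varepsilon g_\varphi S_\varepsilon\le g_{\psi_i}$ for some $i$. Evaluation at $\top$ yields $S_\varepsilon\varphi\le\psi_i$.

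Now let $g:B\to L$ be linear, and let $k:B\to B$ be linear and finitely separated by $M$. If $g$ is below the join of a directed set $\mathcal D$ of linear maps, then some $f\in\mathcal D$ satisfies $S_\varepsilon g(m)\le f(m)$ for all $m\in M$. For $x\in B$, choose $m\in M$ with $k(x)\le m\le x$. Then
$$S_\varepsilon gk(x)\le S_\varepsilon g(m)\le f(m)\le f(x).$$
Thus $S_\varepsilon gk\ll g$, and $g$ is the join of these maps. ∎

## 6. Conclusions and future work

This paper has constructed a countable formal context whose object concepts, attribute concepts and bonds (under reverse inclusion) all form continuous lattices, although its concept lattice is not an FS-lattice. Leanness is therefore an essential hypothesis in the theorem of Huth, Jung and Keimel, and it does not follow from continuity of the linear function space.

The class of Corollary 5.4 is not claimed to be closed under $\multimap$. In particular, we have not determined whether $L\multimap(L\multimap L)$ or $(L\multimap L)\multimap(L\multimap L)$ is continuous. It remains open whether a lattice all of whose iterated linear function spaces are continuous must be an FS-lattice. By Theorem 5.3, a proof would have to use a function space beyond the first.
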